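# A SHORT PROOF OF GONZALEZ'S APPROXIMATION SCHEME FOR COVERING POINTS WITH HYPERSQUARES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Gonzalez showed that, for every integer $l \ge 1$, a cover of $n$ points in $d$-space by axis-parallel hypersquares of a given size, using at most $(1+1/l)^{d-1}$ times the minimum number, can be found in $O(l^{d-1}d(2l^{d-1}-1)\,n^{d(2l^{d-1}-1)+1})$ time. We give a short, self-contained proof with the same two bounds. The main step, covering the points of a slab optimally, is a single shortest path computation. Its correctness follows from one induction: either an optimal cover can be swept with a short queue, or the instance splits in two at no cost.

**KEYWORDS:** covering by hypersquares, polynomial time approximation scheme, slab problem, shifting, shortest paths.

## I. INTRODUCTION.

We are given a set $P=\{p_1,\dots,p_n\}$ in $\mathbb{R}^d$, $d\ge 2$, and write $x_r(p)$ for the $r$th coordinate of a point $p$. The $CS_d$ problem asks for the fewest closed axis-parallel hypersquares of side $D$, placed anywhere, whose union contains $P$. We scale so that $D=1$ and call these hypersquares *cubes*. We write $F_{opt}$ for the size of an optimal cover and $F_{apx}$ for the size of the cover produced by an algorithm. As in [G1], arithmetic, comparisons, the floor function and array accesses take unit time.

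The problem is NP-hard already in the plane [FPT]. Hochbaum and Maass [HM] used shifting to obtain the approximation bound $(1+1/l)^d$ in $O(l^d n^{dl^d+1})$ time (we quote the time bound as corrected in [G1]). Gonzalez ([G1], Theorem 5; see also [G2]) improved this to

$$F_{apx}/F_{opt}\le(1+1/l)^{d-1}\quad\text{in time}\quad O\big(l^{d-1}d(2l^{d-1}-1)\,n^{d(2l^{d-1}-1)+1}\big).$$

This is the theorem we prove. The improvement comes from solving the problem exactly in a *slab*, a region that is unbounded along the first axis and has width $l$ along the others. Dynamic programming in slabs was later used for clustering by Agarwal and Procopiuc [AP]. Exponents of order $l^{d-1}$ can also be reached by combining shifting with geometric separators. See Cáceres, Kisfaludi-Bak and Odak [CKO], who treat unit balls, leave the constant in the exponent unspecified, and prove that this order is optimal for balls under Gap-ETH.

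Put $m=l^{d-1}$. Gonzalez's slab algorithm rests on an exchange: cubes that meet a hyperplane perpendicular to the first axis can be replaced by two layers of $m$ cubes each. His time bound needs an optimal cover in which every such hyperplane cuts at most $2m-1$ cubes. When exactly $2m$ are cut, however, the exchange saves nothing, and it may crowd another hyperplane. He therefore anchors the cubes at privately covered points, chooses a lexicographically extremal optimal cover, and re-anchors after the exchange. His algorithm then maintains families of partial covers, which it prunes by equivalence and dominance with the help of radix sorting.

We keep his exchange but draw a different conclusion from it: the instance *splits* at the hyperplane into two smaller ones, whose optima add up to at most the original optimum. Our algorithm remembers cubes in a queue that may be emptied for free, so solutions of the two parts can be concatenated however much their cubes overlap. There is then no need to prove that a special optimal cover exists. The private anchors, the extremal choice, the equivalence and dominance relations, and the pruning step all disappear.

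The other ingredients are known. The shifting argument is that of [HM]. Expressing a sweep as a path whose edges add or remove one square is also an existing idea; the closest version we know is that of Biedl, Biniaz and Lubiw [BBL] for minimum ply covering. In their graph a square is remembered for exactly as long as it meets the sweep line, and the number of such squares is bounded through the ply.

Section II solves the slab problem, and section III derives the approximation scheme. Neither section uses a result from the papers above.

## II. THE SLAB PROBLEM.

Throughout this section $P\subseteq\mathbb{R}\times B$, where $B$ is a translate of $[0,l]^{d-1}$. Let

$$m=l^{d-1},\qquad k=2m-1.$$

All we need to know about $B$ is that every *layer* $[a,a+1]\times B$ is a union of $m$ cubes. A single point is covered by a single cube, so assume $n\ge2$. Number the points so that $x_1(p_1)\le\dots\le x_1(p_n)$, breaking ties arbitrarily.

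A cube $[a_1,a_1+1]\times\dots\times[a_d,a_d+1]$ is a *candidate* if each $a_r$ is the $r$th coordinate of some point of $P$. We name a candidate by $d$ point indices, so there are $n^d$ candidates, counted with repetition. A nonempty set $S\subseteq P$ that fits in a cube also fits in the candidate with $a_r=\min_{p\in S}x_r(p)$. Hence every subset of $P$ has an optimal cover by candidates.

We visit the points in order while holding a queue of at most $k$ candidates. Formally, let $G$ be the directed graph whose vertices are the pairs $(i,w)$, where $0\le i\le n$ and $w$ is any list of at most $k$ candidates. There are three kinds of edges between these vertices, with $c$ denoting a candidate.

| edge | from | to | condition | length |
|---|---|---|---|---|
| ADD | $(i,w)$ | $(i,wc)$ | $w$ has fewer than $k$ entries | 1 |
| DROP | $(i,cw)$ | $(i,w)$ | none | 0 |
| PASS | $(i-1,w)$ | $(i,w)$ | some cube in $w$ contains $p_i$ | 0 |

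Let $v_i$ be the vertex with index $i$ and an empty queue. Paths are allowed to repeat vertices.

```
Algorithm SLAB( P, l )
  sort P by first coordinate and construct G;
  find a shortest path from v_0 to v_n;
  output the cubes added along this path;
end of algorithm SLAB
```

For $0\le i<j\le n$, let $f(i,j)$ be the minimum number of cubes that cover $p_{i+1},\dots,p_j$.

**Lemma 1:** For all $0\le i<j\le n$, the graph $G$ has a path from $v_i$ to $v_j$ of length at most $f(i,j)$.

**Proof:** We use induction on $j-i$. Let $C$ be an optimal cover of $p_{i+1},\dots,p_j$ by candidates, so that $|C|=f(i,j)\le j-i$. For $i<h\le j$, let $H_h$ be the hyperplane $x_1=x_1(p_h)$. "Left" and "right" refer to the first axis.

*Case 1: every $H_h$ meets at most $k$ cubes of $C$.* This includes the basis $j-i=1$. Order $C$ by left faces. Since the cubes have equal size, this also orders them by right faces. Start at $v_i$ and, for $h=i+1,\dots,j$, do the following:

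1. DROP the queued cubes that lie strictly to the left of $H_h$. They are at the front of the queue.
2. ADD, in order, the cubes of $C$ that meet $H_h$ and are not yet queued.
3. PASS the point $p_h$.

After step 2 the queue consists exactly of the cubes of $C$ that meet $H_h$, in order. So it never has more than $k$ entries, and one of them contains $p_h$. At the end, DROP the remaining cubes to reach $v_j$. No cube is added twice, so the path has length at most $|C|$.

*Case 2: some $H_h$ meets at least $2m$ cubes of $C$.* Then $j-i\ge|C|\ge2$. Put $a=x_1(p_h)$ and $g=\min\{h,j-1\}$. We have $i<g<j$, the points $p_{i+1},\dots,p_g$ satisfy $x_1\le a$, and the points $p_{g+1},\dots,p_j$ satisfy $x_1\ge a$.

Let $L$ and $R$ be the sets of cubes of $C$ strictly to the left and strictly to the right of $H_h$. A point of the first group that is not covered by $L$ lies in a cube meeting $H_h$, and hence in the layer $[a-1,a]\times B$. Likewise, the second group is covered by $R$ and the layer $[a,a+1]\times B$. Therefore

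$$f(i,g)+f(g,j)\le(|L|+m)+(|R|+m)\le|C|.$$

By induction there are paths from $v_i$ to $v_g$ and from $v_g$ to $v_j$ of lengths at most $f(i,g)$ and $f(g,j)$. Their concatenation is the required path. □

**Lemma 2:** For any $n$ points in a slab $\mathbb{R}\times B$, algorithm SLAB outputs an optimal cover in $O(dk\,n^{dk+1})$ time.

**Proof:** A path from $v_0$ to $v_n$ passes every point, and a point can be passed only after a cube containing it has been added. So the output is a cover. By Lemma 1 such a path exists, and the output has at most $f(0,n)$ cubes.

There are $\sum_{t=0}^{k}n^{dt}\le 2n^{dk}$ lists, so $G$ has $O(n^{dk+1})$ vertices. Each vertex has at most one incoming ADD edge, one outgoing DROP edge and one outgoing PASS edge, and this accounts for all edges. A vertex is a tuple of at most $dk+1$ indices, which we use as an array address, with one array for each list length. Its three edges, including the test for PASS, can thus be computed in $O(dk)$ time. Since all lengths are 0 or 1, breadth-first search with a double-ended queue finds a shortest path in time linear in the size of $G$. The initial sort is within the stated bound. □

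## III. POLYNOMIAL TIME APPROXIMATION SCHEME.

Now let $P$ be any set of $n$ points in $\mathbb{R}^d$. For a *shift* $s=(s_2,\dots,s_d)\in\{0,\dots,l-1\}^{d-1}$, give each point $x\in\mathbb{R}^d$ the label

$$\big(\lfloor (x_2-s_2)/l\rfloor,\ \dots,\ \lfloor (x_d-s_d)/l\rfloor\big).$$

The points with a common label lie in a slab of the kind treated in section II.

```
Algorithm SHIFT( P, l )
  for each shift s do
    partition P into classes of points with equal labels;
    let C_s be the union of the covers found by SLAB for the classes;
  endfor
  output a smallest C_s;
end of algorithm SHIFT
```

**Theorem 1 (Gonzalez):** For all integers $d\ge2$ and $l\ge1$, algorithm SHIFT covers $P$ with at most $(1+1/l)^{d-1}F_{opt}$ cubes and takes $O\big(l^{d-1}d(2l^{d-1}-1)\,n^{d(2l^{d-1}-1)+1}\big)$ time.

**Proof:** Fix an optimal cover $C^*$ of $P$. For a cube $c$, let $N_s(c)$ be the number of labels that occur in $c$ under the shift $s$. Each class is covered by those cubes of $C^*$ in which its label occurs. Since SLAB is optimal on each class,

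$$|C_s|\le\sum_{c\in C^*}N_s(c).$$

Let $[a,a+1]$ be the projection of $c$ on an axis $r\ge2$. On this interval, $\lfloor (x_r-s_r)/l\rfloor$ takes two values if the unique integer in $(a,a+1]$ is congruent to $s_r$ modulo $l$, and one value otherwise. Over the $l$ choices of $s_r$, these counts sum to $l+1$. As $N_s(c)$ is the product of the counts for $r=2,\dots,d$, we get $\sum_s N_s(c)=(l+1)^{d-1}$. Hence

$$F_{apx}=\min_s|C_s|\le\frac{1}{l^{d-1}}\sum_s|C_s|\le\Big(1+\frac1l\Big)^{d-1}F_{opt}.$$

For one shift, the classes can be found in $O(dn^2)$ time by comparing labels. Their sizes $n_1,n_2,\dots$ sum to $n$, so $\sum_t n_t^{dk+1}\le n^{dk+1}$. By Lemma 2, the shift takes $O(dk\,n^{dk+1})$ time in total. There are $l^{d-1}$ shifts, and $k=2l^{d-1}-1$. □

## IV. DISCUSSION.

The exchange alone shows that no hyperplane $x_1=a$ meets more than $2m$ cubes of an optimal cover of points in a slab. That would justify a queue of length $2m$, at the price of an extra factor $n^d$ in the running time. The splitting in Case 2 of Lemma 1 removes this factor and gives Gonzalez's exact exponent. No general position assumption is needed.

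Section II uses only the fact that a layer is a union of $m$ cubes. Lemma 2 therefore holds, with $k=2m-1$, whenever $B$ is a union of a given number $m$ of axis-parallel unit cubes of $\mathbb{R}^{d-1}$. By scaling each axis separately, Theorem 1 also holds for covering by translates of one axis-parallel hyperrectangle, the $CR_d$ problem of [G1]. We have not treated the fast constant-factor algorithms of [G1] or its variants for discs and packing.
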